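# Complex ICA Models in Arbitrary Circular Noise: Identifiability, Separability and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex independent component analysis (ICA) model $x=As+n$ is studied when nothing is known about the noise except that it is circularly symmetric. The noise may be non-Gaussian and dependent across sensors, and it need not have any moments. There are at least two sensors and any finite number of sources.

Suppose the noise may also depend on the sources, as in Rician fading, and the sources have moments of all orders. Then a column of $A$ is identifiable under every such noise exactly when its source has infinitely many nonzero holomorphic cumulants. If the noise is independent of the sources, no moments are needed. The exact condition is then that the noncircular part of the second characteristic function of the source is not a polynomial near the origin.

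A necessary and sufficient condition for separability is found for mixing matrices of full column rank. Within the class of nondegenerate finite-alphabet sources, the mixing matrix, the source distributions and the conditional noise distributions are unique up to the usual indeterminacies.

## I. Introduction

Independent component analysis seeks a mixing matrix from observations of mixed independent sources [2]. Eriksson and Koivunen [1] determined when this is possible for noiseless complex mixtures. They showed that noncircularity carries information of its own: even normal sources can be separated if their circularity coefficients differ. A receiver, however, observes

$$x=As+n, \tag{1}$$

where $n$ collects thermal noise, clutter, impulsive interference and diffuse scattering of the sources themselves. Its distribution is seldom known. What these disturbances usually share is that they have no preferred phase. This paper determines what can be identified from that property alone.

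The real noiseless theory rests on [2], [3]; recent results and accounts are in [4], [5]. Noisy ICA is well understood for normal noise [6], [7]. Gassiat, Le Corff and Lehéricy [8] allow an unknown noise distribution, provided that the noise is independent of a light-tailed signal and splits into two independent blocks of coordinates. Pfister et al. [9] cancel an unknown noise by comparing periods in which only the sources change.

It is classical that the unbalanced moments of a circular variable vanish when they exist [10], [11], and this has been used in blind identification [12]. I know of no earlier necessary and sufficient conditions for arbitrary circular noise.

Two models are treated. In the first, the noise is independent of the sources and no moments are assumed. In the second, the noise is only circular given the sources, which have moments of all orders. In each model a source has a *degree of noncircularity* $d\in\{0,1,2,\dots,\infty\}$, and this number answers the main questions.

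- A column is identifiable under every admissible noise, with the number of sources unknown, if and only if its source has $d=\infty$.
- A mixture of at least two sources with full column rank is separable under every admissible noise if and only if all sources have $d\ge2$ and at most one has $d=2$.

Every nondegenerate finite alphabet has $d=\infty$. Thus two antennas identify the line-of-sight directions of any number of digital users, whatever the circular scattering and interference.

The sufficiency proofs remove the noise without using its moments. The necessity proofs construct a noise that erases all remaining information. Two further results are obtained. In the first model, the columns can be estimated at the parametric rate if all sources have $d=\infty$ and their number is known. For real mixtures with at least three sensors, non-normal sources with all moments are identifiable in signal-dependent spherical noise.

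Section II describes what circular noise preserves and what it can erase. Section III applies this to ICA, and Section IV concludes. The longer constructions are in the appendices.

## II. Relevant Properties of Circular Noise

### A. Notation

Equality in distribution is written $\sim$. The characteristic function (c.f.) of a random vector $x\in\mathbb C^p$ is

$$\varphi_x(z)=\mathrm E\exp(i\operatorname{Re}z^Hx).$$

Its continuous logarithm near the origin, with $\psi_x(0)=0$, is the second c.f. $\psi_x$. As in [1], a *wide sense polynomial* is a polynomial in a variable and its conjugate.

The Wirtinger derivatives in one variable are $\partial$ and $\bar\partial$. For $h\in\mathbb C^p$, put $\partial_h=\sum_k h_k\,\partial/\partial z_k$ and $\bar\partial_h=\sum_k\bar h_k\,\partial/\partial\bar z_k$. Derivatives of continuous functions are taken in the sense of distributions. For unit vectors, $\sigma(a,c)=(1-|a^Hc|^2)^{1/2}$ is the sine of the angle between their complex lines.

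A vector $n$ is *circular* if $e^{i\theta}n\sim n$ for all real $\theta$. This is stronger than second-order circularity.

The *holomorphic moments* of $y$ are the numbers $\mathrm E(z^Hy)^k$ for $z\in\mathbb C^p$ and $k\geq1$. The *holomorphic cumulants* of a scalar $s$ with all moments are defined by the formal identity

$$\log\sum_{k\ge0}\mathrm E[s^k]\frac{t^k}{k!}=\sum_{k\ge1}\kappa_k(s)\frac{t^k}{k!}.$$

If $A$ has columns $a_j$ and $s$ has independent components with all moments, then

$$\kappa_k(z^HAs)=\sum_j\kappa_k(s_j)(z^Ha_j)^k. \tag{2}$$

### B. Noise that may depend on the signal

**Definition 1.** A vector $n$ is *circular given* $y$ if $(y,e^{i\theta}n)\sim(y,n)$ for all real $\theta$.

**Example 1.** In a Rician channel, $x=(A+E)s+n_0$. Suppose $(E,n_0)$ is jointly circular and independent of $s$. Then $n=Es+n_0$ is circular given $s$. Nothing else is required of the scattering matrix $E$ or of $n_0$.

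The observation may have no moments at all. Nevertheless, it determines the holomorphic moments of the signal.

**Theorem 1.** Let $x=y+n$, where $n$ is circular given $y$ and $\mathrm E\|y\|^k<\infty$. Then

$$\mathrm E(z^Hy)^k=\lim_{t\downarrow0}\;k!\Big(\frac2{it}\Big)^k\frac1{2\pi}\int_0^{2\pi}\varphi_x(te^{i\theta}z)\,e^{ik\theta}\,d\theta. \tag{3}$$

*Proof.* Put $Y=z^Hy$ and $N=z^Hn$, and let $J_k$ be the Bessel functions. Averaging over the phase of the noise gives

$$\varphi_x(te^{i\theta}z)=\mathrm E\big[\exp(it\operatorname{Re}e^{-i\theta}Y)\,J_0(t|N|)\big].$$

By the Jacobi–Anger expansion, the average over $\theta$ in (3) equals

$$i^k\,\mathrm E\big[J_k(t|Y|)\,e^{ik\arg Y}J_0(t|N|)\big].$$

For $u\ge0$ we have $|J_0(u)|\le1$ and $|J_k(u)|\le(u/2)^k/k!$. Also $J_0(u)\to1$ and $J_k(u)/u^k\to2^{-k}/k!$ as $u\to0$. Dominated convergence proves (3). ∎

The next theorem is the converse needed for ICA. Two signals with the same holomorphic moments can be made indistinguishable, after independent circular variables have been added to one of them. Its proof is in Appendix A.

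**Theorem 2.** Let $y,y'\in\mathbb C^p$ have moments of all orders, and let $B_0$ be a nonsingular $p\times p$ matrix.

(i) Suppose $y$ and $y'$ have the same holomorphic moments. Then

$$y+n\sim y'+B_0w+n' \tag{4}$$

for some vectors $n,w,n'$ with moments of all orders and the following properties:

- $n$ is circular and independent of $y$.
- $w$ is independent of $y'$ and has independent circular components.
- $n'$ is circular given $(y',w)$, and its conditional law depends only on $y'+B_0w$.

(ii) For each integer $q\ge1$ there is an integer $M=M(p,q)$ with the following property. If the holomorphic moments agree up to order $M$, the conclusion of (i) holds with $n$ and $w$ having finite moments of order $q$.

Unlike ordinary cumulants, holomorphic cumulants obey no positivity constraint. The following lemma is in the spirit of Boas's theorem on signed moment problems [14]. Lemmas 1–4 are proved in Appendix B.

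**Lemma 1.** Every complex sequence is the sequence of holomorphic cumulants of a nondegenerate random variable with moments of all orders.

### C. Noise that is independent of the signal

The *noncircular part* of a second c.f. is

$$\tilde\psi(z)=\psi(z)-\frac1{2\pi}\int_0^{2\pi}\psi(e^{i\theta}z)\,d\theta.$$

It is defined near the origin, is additive over independent summands, and vanishes for circular vectors. Suppose that in (1) the sources are independent and $n$ is circular and independent of $s$. Then

$$\tilde\psi_x(z)=\sum_j\tilde\psi_{s_j}(a_j^Hz). \tag{5}$$

Sums of this form are handled by a quantitative version of the functional equation used in [1], [3].

**Lemma 2.** Let $D=\{z\in\mathbb C^p:\|z\|\le\delta\}$, where $p\ge2$. Let $f$ be continuous on $|\zeta|\le\delta$ and not a wide sense polynomial on $|\zeta|<\delta/2$. For each $q$ there is a constant $C$ such that

$$\prod_{l=1}^q\sigma(a,c_l)\le C\,\Big\|f(a^Hz)+\sum_{l=1}^qg_l(c_l^Hz)\Big\|_{L^2(D)}$$

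for all unit vectors $a,c_1,\dots,c_q$ and all continuous functions $g_l$.

Marcinkiewicz's theorem says that a polynomial second c.f. has degree at most two. There is no such restriction on the noncircular part. Related constructions for real c.f.s are classical [15].

**Lemma 3.** Let $P$ be a wide sense polynomial on $\mathbb C$ with $P(0)=0$ and $P(-\zeta)=\overline{P(\zeta)}$. There are a nondegenerate random variable $u$ and a circular random variable $v$ such that $\varphi_u=\varphi_ve^P$ near the origin.

### D. The degree of noncircularity

The independent-noise model will be called (I), and the dependent-noise model (D).

**Definition 2.** The *visible part* $f_s$ of a scalar source $s$ is

- in model (I), the function $\tilde\psi_s(\zeta)$ near the origin;
- in model (D), the formal series $\sum_{k\ge1}\kappa_k(s)\bar\zeta^k/k!$.

The *degree of noncircularity* $d(s)$ is the degree of $f_s$ if $f_s$ is a wide sense polynomial, and $\infty$ otherwise. In model (I), this refers to a sufficiently small neighborhood of the origin. The zero polynomial has degree zero.

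In both models a circular source has $d=0$, provided in model (D) that it has all moments. A normal source with nonzero circularity coefficient has $d=2$. By Lemmas 1 and 3, every finite degree occurs. For bounded sources the situation is simpler.

**Lemma 4.** A bounded source has $d\le1$ or $d=\infty$.

(i) In model (I), $d=\infty$ if and only if $s-\mathrm Es$ is not circular.

(ii) In model (D), $d=\infty$ if and only if $\mathrm E(s-\mathrm Es)^k\ne0$ for some $k\ge2$.

(iii) A nondegenerate source with finite support has $d=\infty$ in both models.

**Example 2.** Let $s$ lie on the unit circle, with the Poisson kernel at a point $c$ as its phase density, where $0<|c|<1$. Then $\mathrm Es^k=c^k$, so $d=1$ in model (D). The variable $s-c$ is not circular, so $d=\infty$ in model (I). The two models therefore have different answers.

## III. Complex ICA Models with Circular Noise

### A. Definitions and problem statement

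Let $p\ge2$. A *representation* of $x$ is a triple $(A,s,n)$ with $x\sim As+n$. Here $A$ is a $p\times m$ matrix with nonzero, pairwise noncollinear columns $a_j$, and $s$ has independent components. In addition:

- In model (I), $n$ is circular and independent of $s$.
- In model (D), $n$ is circular given $s$, and all sources have moments of all orders.

Neither model assumes any moments of $n$.

Fix one of the models. A matrix $B$, with columns $b_1,\dots,b_{m'}$, is *compatible* with $(A,s)$ if some random vector has representations $(A,s,n)$ and $(B,r,n')$ in that model.

1. The column $a_j$ is *identifiable* if every compatible matrix has a column collinear with it.
2. If $A$ has full column rank $m\ge2$, the model is *separable* if every compatible matrix with at most $m$ columns equals $A$ up to permutation and scaling of columns.

Both properties are thus required to hold for every admissible noise. In a separable model, the pseudoinverse of any such matrix returns the scaled and permuted sources in circular noise.

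By Theorem 1, (2) and (5), any two representations of one vector satisfy

$$\sum_jf_{s_j}(a_j^Hz)=\sum_lf_{r_l}(b_l^Hz). \tag{6}$$

This holds near the origin in model (I), and as an identity of formal series in model (D). The following characterization is the basis of the remaining results.

**Theorem 3.**

(i) In model (D), a compatible matrix $B$ satisfies

$$\sum_j\kappa_k(s_j)(z^Ha_j)^k\in\operatorname{span}_l\{(z^Hb_l)^k\}\qquad\text{for all }k\ge1. \tag{7}$$

Conversely, if $B$ has rank $p$ and satisfies (7), it is compatible.

(ii) In model (I), let $U$ index the columns of $A$ that are collinear with no column of $B$. Then $B$ is compatible if and only if $d(s_j)<\infty$ for all $j\in U$ and

$$\sum_{j\in U}f_{s_j}(a_j^Hz)=\sum_lP_l(b_l^Hz) \tag{8}$$

near the origin for some wide sense polynomials $P_l$.

*Proof.* (i) Necessity follows from (6).

For sufficiency, write the left side of (7) as $\sum_l\lambda_{kl}(z^Hb_l)^k$. By Lemma 1, choose independent variables $r_l^0$ with $\kappa_k(r_l^0)=\lambda_{kl}$. Then $As$ and $Br^0$ have the same holomorphic moments.

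Apply Theorem 2(i), with $B_0$ consisting of $p$ independent columns of $B$. Add the components of $w$ to the corresponding components of $r^0$, and call the result $r$. Its components are independent and have all moments. Drawing $n'$ from its conditional law given $Br$, we obtain $As+n\sim Br+n'$.

(ii) For necessity, move all terms of (6) to one side and combine those with collinear columns. By Lemma 2, each combined function is a wide sense polynomial near the origin. The functions indexed by $U$ are combined with no other term, so their degrees are finite. The remaining combined functions give (8).

For sufficiency, replace each $P_l(\zeta)$ by $\frac12\big(P_l(\zeta)+\overline{P_l(-\zeta)}\big)$ and remove its constant term. This preserves (8). Lemma 3 now gives variables $u_l$ and $u'_j$, and circular variables $v_l$ and $v'_j$, such that

$$\varphi_{u_l}=\varphi_{v_l}e^{P_l},\qquad \varphi_{u'_j}=\varphi_{v'_j}e^{-f_{s_j}}\quad(j\in U)$$

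near the origin. In particular, the c.f. of $s_j+u'_j$ is rotation invariant near the origin.

Choose a circular vector $v_0$ whose c.f. is supported in a ball small enough for all these local identities to apply. The normalized autocorrelation of a radial bump function is such a c.f. Take all the new variables independent of each other and of $s$.

Set $r_l=cs_j+u_l$ if $a_j=cb_l$, and $r_l=u_l$ if no column of $A$ is collinear with $b_l$. Put

$$n'=v_0+\sum_{j\in U}a_j(s_j+u'_j),\qquad n=v_0+\sum_{j\in U}a_jv'_j+\sum_lb_lv_l.$$

Both noises are circular, $n'$ is independent of $r$, and $n$ is independent of $s$. Inside the ball, the c.f.s of $As+n$ and $Br+n'$ agree by (8). Outside it, both vanish. ∎

### B. Separability

**Theorem 4 (Separability).** Let $A$ have full column rank $m\ge2$. In either model, separability holds if and only if every source has $d\ge2$ and at most one source has $d=2$.

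*Proof.* Assume the condition, and let $B$ be compatible with $m'\le m$. Write $f_j=f_{s_j}$. The quantities $\zeta_j=a_j^Hz$ can be used as independent coordinates. Hence, if a sum of functions of the separate $\zeta_j$ vanishes, each of them is constant. The same is true of formal series.

Suppose $B^Hh=0$. Then $\partial_h$ and $\bar\partial_h$ annihilate the right side of (6). If $a_j^Hh\ne0$, both $\partial f_j$ and $\bar\partial f_j$ are constant, which contradicts $d(s_j)\ge2$. Thus $\ker B^H\subset\ker A^H$. It follows that $m'=m$ and $A=BG$ for a nonsingular matrix $G$.

Choose vectors $h_l$ with $b_{l'}^Hh_l=\delta_{ll'}$. For $l\ne l'$, apply $\bar\partial_{h_l}\bar\partial_{h_{l'}}$ to (6). This gives

$$\sum_jG_{lj}G_{l'j}\,\bar\partial^2f_j(\zeta_j)=0. \tag{9}$$

Similar equations hold for $\partial\bar\partial f_j$ and $\partial^2f_j$, with the appropriate coefficients conjugated.

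If column $j$ of $G$ has two nonzero entries, all second derivatives of $f_j$ are therefore constant, and $d(s_j)\le2$. So at most one column of $G$ has two nonzero entries. If there is one, let $l,l'$ be the positions of two such entries. It then supplies the only possibly nonzero term of (9) and of the similar equations. All second derivatives of its $f_j$ vanish, a contradiction. Hence $G$ is a scaled permutation matrix.

For the converse, work in the column space of $A$, so that $p=m$. There are two cases.

- If $d(s_1)\le1$, replace $a_1$ by $a_1+a_2$.
- If $d(s_1)=d(s_2)=2$, rescale these sources so that their visible parts have the same quadratic term. This term is $c\bar\zeta^2$ in model (D) and $c\bar\zeta^2+\bar c\zeta^2$ in model (I), with $c\ne0$. Replace $a_1,a_2$ by $a_1+a_2,\ a_1-a_2$.

The linear terms can be expressed in the new columns. In the second case the quadratic terms can be as well, because

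$$(\zeta_1+\zeta_2)^2+(\zeta_1-\zeta_2)^2=2(\zeta_1^2+\zeta_2^2).$$

By Theorem 3, the new matrix is compatible. ∎

**Example 3.** Without noise, normal sources with distinct circularity coefficients are separable [1]. In unknown circular noise, at most one normal source is allowed, and it must be noncircular. Any number of finite-alphabet sources may accompany it, subject to the rank condition.

### C. Identifiability

We use the elementary fact that the $k$th powers of $q$ pairwise nonproportional linear forms are linearly independent when $k\ge q-1$.

**Theorem 5 (Identifiability).** In either model, for any $p\ge2$ and any number of sources, the column $a_j$ is identifiable if and only if $d(s_j)=\infty$.

*Proof.* Let $d(s_j)=\infty$. In model (I), the claim is part of Theorem 3(ii). In model (D), let $B$ be compatible and choose $k\ge m+m'-1$ with $\kappa_k(s_j)\ne0$. By linear independence of the powers, (7) forces $a_j$ to be collinear with some $b_l$.

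Now let $d(s_j)<\infty$. The vectors $b$ that are collinear with no column of $A$ form a dense set. For these $b$, the functions $(b^Hz)^\alpha(z^Hb)^\beta$ span all polynomials of bidegree $(\alpha,\beta)$. Indeed, a linear functional annihilating them defines a polynomial in $b,\bar b$ that vanishes on a dense set.

Choose finitely many such vectors, pairwise noncollinear, that span $\mathbb C^p$ and suffice for all $\alpha+\beta\le d(s_j)$. Replace $a_j$ by these vectors. The resulting matrix is compatible by Theorem 3 and has no column collinear with $a_j$. ∎

Consequently, if all sources have $d=\infty$, then $m$ is the smallest number of sources in any representation. Every representation with $m$ sources has the matrix $A$, up to permutation and scaling.

**Remark 1.** The moment assumption in model (D) cannot be replaced by one of any fixed finite order $q$. Given $(A,s)$ with all moments, choose $B$ as in the last proof, avoiding all columns of $A$ and satisfying (7) for $k\le M(p,q)$. Repeat the proof of Theorem 3(i) with Theorem 2(ii). This produces a second representation whose sources have finite moments of order $q$ and whose matrix has no column collinear with a column of $A$.

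In model (I), the unknown noise does not worsen the parametric rate of estimation. Empirical c.f.s have been used for noiseless ICA in, for example, [16].

Suppose $\varphi_x$ has no zero in the ball $D$ of radius $\delta$, as is true for all small $\delta$. Let $\hat\varphi$ be the empirical c.f. of $N$ independent observations, and let $\hat f$ be the noncircular part of its logarithm on $D$. For a $p\times m$ matrix $B$ with unit columns, put

$$\Delta_N(B)=\inf_{g_1,\dots,g_m}\Big\|\hat f(z)-\sum_lg_l(b_l^Hz)\Big\|_{L^2(D)},$$

where the $g_l$ are continuous. Let $\hat B$ be any measurable choice that minimizes $\Delta_N$ to within $N^{-1/2}$. If $\hat\varphi$ has a zero in $D$, choose $\hat B$ arbitrarily.

**Theorem 6.** In model (I), suppose $m$ is known and all sources have $d=\infty$. Normalize the columns of $A$ to unit length. Then

$$\max_j\min_l\sigma(a_j,\hat b_l)=O_P(N^{-1/2}).$$

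*Proof.* Almost surely $\hat\varphi\to\varphi_x$ uniformly on $D$. Moreover,

$$\mathrm E\|\hat\varphi-\varphi_x\|_{L^2(D)}^2\le\operatorname{vol}(D)/N.$$

Taking the noncircular part is an orthogonal projection in $L^2(D)$. Since $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, it follows that

$$\varepsilon_N:=\|\hat f-\tilde\psi_x\|_{L^2(D)}=O_P(N^{-1/2}).$$

None of the factors of $\varphi_x$ vanishes on $D$, so (5) holds on all of $D$ and $\Delta_N(A)\le\varepsilon_N$. Therefore $\tilde\psi_x$ is within $2\varepsilon_N+2N^{-1/2}$ of a sum $\sum_lg_l(\hat b_l^Hz)$.

Apply Lemma 2 to $f_{s_j}$, using the other columns of $A$ and all columns of $\hat B$ as the vectors $c_l$. For every $j$ this gives

$$\prod_l\sigma(a_j,\hat b_l)=O_P(N^{-1/2}).$$

Thus each of the $m$ distinct lines spanned by the $a_j$ is approached by an estimated line. There are only $m$ estimated lines. With probability tending to one, all but one factor in each product are therefore bounded away from zero, and the claim follows. ∎

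The complex theory also has a consequence for real mixtures. Call $n\in\mathbb R^p$ *spherical given* $s$ if $(s,On)\sim(s,n)$ for every orthogonal matrix $O$.

**Corollary 1.** Let $As+n\sim Br+n'$ in $\mathbb R^p$, where $p\ge3$. Suppose each matrix has nonzero, pairwise noncollinear columns, each source vector has independent components with all moments, and each noise is spherical given its sources. If $s_j$ is not normal, then $a_j$ is collinear with a column of $B$.

*Proof.* Let $z=u+iv$ with $u,v$ real and orthonormal. Then $z^Hn$ is circular given $s$, and $z^Hn'$ is circular given $r$. By Theorem 1 in dimension one,

$$\sum_j\kappa_k(s_j)(z^Ha_j)^k=\sum_l\kappa_k(r_l)(z^Hb_l)^k.$$

Let $c_1,\dots,c_q$ be unit vectors representing the distinct lines spanned by the columns of $A$ and $B$. Since $p\ge3$, there is a unit vector $v_\mu\perp c_\mu$ such that the plane spanned by $c_\mu,v_\mu$ contains no other $c_\nu$. With $z_\mu=c_\mu+iv_\mu$, we have $z_\mu^Hc_\mu=1$ and $|z_\mu^Hc_\nu|<1$ for $\nu\ne\mu$.

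The matrix with entries $(z_\mu^Hc_\nu)^k$ is therefore nonsingular for large $k$. If $a_j$ is collinear with no column of $B$, then $\kappa_k(s_j)=0$ for all large $k$. By Marcinkiewicz's theorem [15], $s_j$ is normal, possibly degenerate. ∎

### D. Uniqueness

An independent circular summand of a source can always be moved into the noise. Source distributions can therefore be unique only within a restricted class.

**Theorem 7 (Uniqueness).** Let $(A,s,n)$ and $(B,r,n')$ represent the same vector in model (D). Suppose all sources in both representations are bounded and have $d=\infty$.

(i) After permutation and scaling, $B=A$, and $s_j-\mathrm Es_j$ and $r_j-\mathrm Er_j$ have the same holomorphic moments for every $j$.

(ii) If all sources have finite support, then also $s_j-\mathrm Es_j\sim r_j-\mathrm Er_j$ and $(As,n)\sim(Br,n')$.

By Lemma 4, part (ii) covers all nondegenerate finite alphabets, with unknown symbols and unknown probabilities.

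*Proof.* (i) Applying Theorem 5 to both representations, we may take $B=A$. By (6) and linear independence of the powers, $\kappa_k(s_j)=\kappa_k(r_j)$ for all large $k$. Hence

$$\mathrm Ee^{ts_j}=e^{P_j(t)}\,\mathrm Ee^{tr_j}$$

for a polynomial $P_j$. Both expectations are entire functions of exponential type, and they have the same zeros. Hadamard's factorization theorem gives $\deg P_j\le1$. Thus all holomorphic cumulants of order at least two agree.

(ii) Any function on a finite subset of $\mathbb C$ is the restriction of a polynomial. So equality of holomorphic moments gives equality of the centered source distributions.

For the last claim, let $c$ range over the union of the supports of $As$ and $Br$, and put

$$g_c(z)=\mathrm E\big[1_{\{As=c\}}e^{i\operatorname{Re}z^Hn}\big]-\mathrm E\big[1_{\{Br=c\}}e^{i\operatorname{Re}z^Hn'}\big].$$

These functions are invariant under $z\mapsto e^{i\theta}z$. Equality of the observed c.f.s gives

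$$\sum_cg_c(z)\exp\Big(\frac i2\big(t^{-1}z^Hc+t\,c^Hz\big)\Big)=0$$

for $|t|=1$. By analytic continuation, this holds for all $t\ne0$.

Choose $z$ so that the numbers $c^Hz$ are distinct. Along a generic ray $t\to\infty$, the exponentials have distinct growth rates, so all $g_c(z)$ vanish. Such vectors $z$ are dense and the $g_c$ are continuous. Hence $g_c\equiv0$ for every $c$. ∎

**Remark 2.** The last argument does not use independence of the sources, and it also works for $p=1$. It identifies the centers, weights and components of any finite mixture of circular distributions with distinct centers. The components may all have different shapes. On the real line, even mixtures of translates of one unknown symmetric distribution have exceptional nonidentifiable cases [13].

## IV. Conclusion

Circular symmetry alone is enough to cancel an otherwise unknown noise in complex ICA. For sources with all moments, holomorphic cumulants survive even when the noise depends on the signal. For independent noise, the noncircular part of the second c.f. survives near the origin, with no moment assumption. The degree of the surviving part gives exact conditions for identifiability and separability.

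The necessity statements concern the least favorable circular noise, and a particular noise distribution may leave more information. No estimation rate is proved for model (D), and the estimator of Theorem 6 is not claimed to be computationally efficient.

## Appendix A: Proof of Theorem 2

Let $\mu,\mu'$ be the laws of $y,y'$, and let $\gamma$ be a standard circular normal density on $\mathbb C^p$. In this appendix, $\partial_j$ and $\bar\partial_k$ are the coordinate Wirtinger derivatives.

**Step 1: The difference of the smoothed laws is a sum of mixed derivatives.** The function

$$g=(\varphi_y-\varphi_{y'})\varphi_\gamma$$

is a Schwartz function. Since the holomorphic moments agree, its Taylor series at zero contains no monomial in $z$ alone or in $\bar z$ alone. Every monomial is therefore divisible by some $\bar z_jz_k$.

By Borel's lemma, there are smooth compactly supported functions $G_{jk}$ such that

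$$g_0=g-\sum_{j,k}\bar z_jz_kG_{jk}$$

vanishes to infinite order at zero. Then $g_0/\|z\|^2$ is a Schwartz function. Adding it to each $G_{jj}$ gives $g=\sum\bar z_jz_kG_{jk}$.

Under the Fourier transform, $\partial_j\bar\partial_k$ becomes multiplication by $-\bar z_jz_k/4$. Hence there are Schwartz functions $F_{jk}$ with

$$\mu*\gamma-\mu'*\gamma=\operatorname{Re}\sum_{j,k}\partial_j\bar\partial_kF_{jk}. \tag{10}$$

**Step 2: Choice of $w$.** Put $L=\|B_0^{-1}\|$ and $F=\sum|F_{jk}|$, and define

$$\omega(t)=\prod_{k\ge1}(1+t/R_k),\qquad \Omega(u)=\omega(L\|u\|)^p.$$

Choose the numbers $R_k\ge2^k$ successively, so large that each new factor increases $\int F\Omega$ by at most $2^{-k}$. This is possible by dominated convergence, because $F$ has all moments. Thus $\int F\Omega<\infty$.

The function $\omega$ is increasing, grows faster than every power, and satisfies $\omega(t+t')\le\omega(t)\omega(t')$. Let $w$ have independent components with density proportional to $1/\omega(|\cdot|)$. They are circular and have all moments. The density $\rho$ of $B_0w$ satisfies

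$$\rho(x)/\Omega(u)\le\rho(x-u)\le\rho(x)\,\Omega(u).$$

Therefore the density $\nu=\mu'*\rho$ of $y'+B_0w$ obeys

$$\nu\ge\rho\,\mathrm E[1/\Omega(y')],\qquad\text{while}\qquad |F_{jk}*\rho|\le\rho\int F\Omega.$$

It follows that the functions $c_{jk}=(F_{jk}*\rho)/\nu$ are bounded.

**Step 3: Choice of the noises.** Let $K$ be the probability density proportional to

$$\exp\big(-\sqrt{1+\|v\|^2/R^2}\big).$$

It satisfies $|\partial_j\bar\partial_kK|\le CR^{-2}K$, with $C$ independent of $R$, and $K(v-u)\ge K(v)e^{-\|u\|/R}$. For large $R$ we therefore have $\gamma*K\ge K/2$, and

$$Q_x(v)=(\gamma*K)(v)+\operatorname{Re}\sum_{j,k}c_{jk}(x)\,\partial_j\bar\partial_kK(v)$$

is nonnegative for all $x$ and $v$.

The derivative terms integrate to zero, so $Q_x$ is a probability density. It is circular because $\partial_j\bar\partial_k$ commutes with $v\mapsto e^{i\theta}v$. Its moments are bounded uniformly in $x$.

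Given $y'+B_0w=x$, draw $n'$ from $Q_x$. By (10), the density of $y'+B_0w+n'$ is

$$\nu*\gamma*K+\operatorname{Re}\sum_{j,k}(F_{jk}*\rho)*\partial_j\bar\partial_kK=\mu*\gamma*\rho*K.$$

Taking $n$ independent of $y$, with circular density $\gamma*\rho*K$, proves part (i).

**Part (ii).** In Step 1, match the Taylor series only through order $M$. Then $g_0/\|z\|^2$ has continuous integrable derivatives through order $M-2$. Equation (10) holds in the sense of distributions, with

$$|F_{jk}(u)|\le C(1+\|u\|)^{-(M-2)}.$$

In Step 2, take $\omega(t)=(1+t)^{q+3}$. Then $w$ has finite moments of order $q$, and $\int F\Omega<\infty$ provided that $M-2>p(q+3)+2p$. Step 3 is unchanged. ∎

## Appendix B: Proofs of the Lemmas

*Proof of Lemma 1.* A shift adjusts the first cumulant, so assume it is zero. Let $c_k$ be the holomorphic moments corresponding to the prescribed cumulants, so that $c_1=0$. For $k\ge2$, put $R_k=2|c_k|+2^k$. Assign probability $R_k^{1-k}$ to the circle of radius $R_k$, with conditional phase density

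$$\frac1{2\pi}\Big(1+\operatorname{Re}\frac{2c_ke^{-ik\theta}}{R_k}\Big).$$

If two radii coincide, add the corresponding measures. The probabilities sum to at most $1/2$, and the remaining mass is placed at zero.

The $k$th circle contributes $c_k$ to the $k$th holomorphic moment and zero to every other one. All absolute moments are finite, since $R_k^{j+1-k}\le2^{-k}$ for $k\ge j+2$. ∎

*Proof of Lemma 2.* We may assume that all $\sigma(a,c_l)$ are positive. Since $f$ is not a polynomial on $|\zeta|<\delta/2$, there are $\alpha+\beta=q$ and a test function $\chi_1$ supported in that disc such that

$$\langle\partial^\alpha\bar\partial^\beta f,\chi_1\rangle\ne0.$$

Put $h_l=(a-c_lc_l^Ha)/\sigma(a,c_l)$. This is a unit vector with $c_l^Hh_l=0$ and $a^Hh_l=\sigma(a,c_l)$. The operator

$$T=\partial_{h_1}\cdots\partial_{h_\alpha}\,\bar\partial_{h_{\alpha+1}}\cdots\bar\partial_{h_q}$$

annihilates every $g_l(c_l^Hz)$. It maps $f(a^Hz)$ to $\prod_l\sigma(a,c_l)\,(\partial^\alpha\bar\partial^\beta f)(a^Hz)$.

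Let $\chi_2$ be a radial test function on $a^\perp$, with integral one and support in the ball of radius $\delta/2$. Test the result against

$$\chi(z)=\chi_1(a^Hz)\,\chi_2(z-aa^Hz).$$

The $L^2$ norm of $T\chi$ is bounded independently of $a$ and the $h_l$. Integration by parts and the Cauchy–Schwarz inequality give the claim. ∎

*Proof of Lemma 3.* Let $\chi$ be a real, radial, smooth, compactly supported function equal to one near zero. Then $\chi e^P$ is the Fourier transform of a real Schwartz function $F$ with integral one.

Let $\rho$ be the density on $\mathbb C$ proportional to $(1+|x|/R)^{-3}$. It satisfies

$$|\rho(x-u)/\rho(x)-1|\le(1+|u|/R)^3-1.$$

Dominated convergence shows that $F*\rho\ge\rho/2$ for large $R$. Let $u$ have density $F*\rho$ and $v$ have density $\rho$. ∎

*Proof of Lemma 4.* (i) Suppose $\tilde\psi_s=P$ is a wide sense polynomial near zero. For fixed $\zeta$ and $\theta$, and small real $t$,

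$$\varphi_s(te^{i\theta}\zeta)=\varphi_s(t\zeta)\exp\big(P(te^{i\theta}\zeta)-P(t\zeta)\big).$$

Both c.f.s extend to entire functions of exponential type in $t$. By Hadamard's theorem, the exponent has degree at most one in $t$. Hence every homogeneous part of $P$ of degree at least two is rotation invariant. Such a part also has zero circular average, so it vanishes.

Thus $P(\zeta)=i\operatorname{Re}(\bar\zeta\,\mathrm Es)$. The c.f. of $s-\mathrm Es$ is rotation invariant near zero, and by analyticity everywhere. Conversely, if $s-\mathrm Es$ is circular, then $d\le1$.

(ii) If $d<\infty$, then $\mathrm Ee^{ts}$ is the exponential of a polynomial. It is also of exponential type, so $d\le1$. The latter is equivalent to $\mathrm Ee^{t(s-\mathrm Es)}\equiv1$.

(iii) A nondegenerate distribution with finite support is not circular about any point, which settles model (I). If all its central holomorphic moments vanished, then $\mathrm EP(s)=P(\mathrm Es)$ for every holomorphic polynomial $P$. Choose $P$ equal to one at a support point other than $\mathrm Es$, and equal to zero at $\mathrm Es$ and at the other support points. This gives a contradiction. ∎
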